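\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]

\newcommand{\KL}{\operatorname{KL}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\Hel}{\operatorname{Hel}}
\newcommand{\Law}{\operatorname{Law}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\adj}{\operatorname{adj}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\N}{\mathcal N}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Feldman--H\'ajek Dichotomy for Score-Based Samplers:\\
The Sharp Spectral Condition for Dimension-Uniform Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

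\begin{document}
\maketitle

\begin{abstract}
A sampler for a measure on a function space should remain accurate as the finite-dimensional approximation is refined. Guarantees of this kind usually supply the sampler with a Gaussian measure that dominates the target, for instance through the linear part solved by an exponential integrator. We determine exactly how much of this knowledge can be replaced by evaluations of the annealed score. Let the target be a log-Lipschitz, possibly multimodal, perturbation of a Gaussian measure whose covariance is known only up to a relative error with singular values at most $\kappa_1\ge\kappa_2\ge\cdots$. We prove that $N$ score evaluations, together with finitely many dimension-independent tuning parameters, give arbitrarily small total variation error uniformly in dimension if and only if $\sum_j\kappa_j^{4N+2}<\infty$. Otherwise the worst-case error tends to one. For $N=0$ this is the Feldman--H\'ajek condition. The converse covers every randomized adaptive algorithm with exact scores, even one that chooses a new non-diagonal smoothing covariance at each evaluation, so no annealing path, preconditioner, or integrator improves the exponent. We also give an explicit dimension-uniform diffusion scheme for every target of finite entropy relative to an unknown Gaussian measure whose covariance error lies in some Schatten class.
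\end{abstract}

\section{Introduction}

Targets in Bayesian inverse problems and in generative modeling of fields are probability measures on function spaces \cite{stuart,pidstrigach}. One samples their finite-dimensional truncations and asks for an error bound that survives refinement. In total variation (TV) or Kullback--Leibler (KL) divergence, the first obstacle is the Feldman--H\'ajek theorem \cite{bogachev}: two centered Gaussian measures are mutually singular unless the relative difference of their covariances is Hilbert--Schmidt. Function-space samplers avoid it by building in a Gaussian measure with respect to which the target has a density \cite{cotter,hairer}.

Annealing seems to offer another way around this obstacle. Baldassari, Garnier, S\o lna, and de Hoop \cite{source} studied preconditioned annealed Langevin dynamics (ALD) for diagonal Gaussian mixtures. For Euler--Maruyama, they showed that stability and control of the annealing bias keep the initial smoothed law within bounded KL divergence of the target. Their exact-linear-part (ELP) scheme, in contrast, can cross an unbounded divergence in a number of steps independent of the dimension. They concluded that the restriction comes from the scheme, and they anticipated an extension to non-diagonal covariances under further operator estimates.

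However, ELP uses information that Euler--Maruyama does not have. The linear part that it integrates is the covariance of the target up to a Hilbert--Schmidt relative error. If the target is accessed through its annealed scores, this operator is known only approximately, and computing it takes a number of evaluations that grows with the dimension. This leads to the following question.

\begin{center}
\emph{How accurately must the covariance be known for some scheme, with some choice of smoothing\\ and preconditioning, to be dimension-uniform with $N$ score evaluations?}
\end{center}

We answer it for every $N$. If the relative covariance error has singular values at most $\kappa_1\ge\kappa_2\ge\cdots$, the necessary and sufficient condition is
\begin{equation}\label{eq:main}
\sum_{j\ge1}\kappa_j^{\,4N+2}<\infty .
\end{equation}
Each score evaluation thus raises the Feldman--H\'ajek exponent by exactly four.

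Section~\ref{sec:lower} contains the converse, which is the main part of the work. If \eqref{eq:main} fails, every scheme with $N$ evaluations is asymptotically singular to some fixed target (Theorem~\ref{thm:lower}). If the covariance is known only to one percent in operator norm, order $\log d$ evaluations are needed in dimension $d$, even after exact initialization from a sufficiently smoothed law (Proposition~\ref{prop:finite}). Section~\ref{sec:upper} shows that \eqref{eq:main} is also sufficient, including for multimodal targets, which gives our main result (Theorem~\ref{thm:main}). We then give a diffusion scheme that needs neither smoothness nor a description of the modes (Theorem~\ref{thm:entropy}), and whose cost has the optimal order (Corollary~\ref{cor:order}).

\paragraph{Related Work.}
Dimension-uniform control of preconditioned ALD was obtained in continuous time in \cite{continuous} and after discretization in \cite{source}. For reverse diffusions, weak dependence on dimension is known for isotropic mixtures \cite{licaiwei} and in terms of the Fisher information relative to the reference Gaussian \cite{conforti}. The targets considered here may be singular with respect to the reference.

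Lower bounds for Gaussian sampling from unsmoothed gradients appear in \cite{chewi,openai,zhou}. There the oracle is a matrix--vector product. A Chebyshev statistic of degree $2N+1$, which we also use, appears in \cite{zhou}, extending a construction of \cite{openai}. Conditioning a random matrix on the vectors revealed to an algorithm is a standard device \cite{braverman}. The closest works on smoothed scores are \cite{liu,becker}. Liu \cite{liu} observed that isotropic smoothing gives access to resolvents, derived a rational sampler, and left converses for exact queries and non-Gaussian extensions open. Becker et al.\ \cite{becker} obtain optimal rates among samplers with a rational representation. With a general smoothing covariance the responses are not rational functions of the target covariance applied to a few vectors, so Krylov reductions and rational representations are unavailable. Our proof replaces them with a Kac--Rice formula for the posterior law of the covariance, followed by Schwinger--Dyson identities \cite{agz} under this law. The polynomial lower bounds of \cite{xunprice,settling} concern inexact scores and exponentially many modes.

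Our upper bounds use the classical Pad\'e approximants of the square root \cite{higham}, the F\"ollmer process \cite{follmer,lehec}, and covariance-matched Gaussian steps \cite{reeves}, which were implemented through Jacobian--vector products in \cite{akhtar}.

\section{Background and Sampling Model}\label{sec:background}

\paragraph{Infinite-Dimensional Setting and Covariance Mismatch.}
Let $B$ be a known, positive, trace-class covariance on a separable Hilbert space. It plays the role of the linear part in ELP. We use its eigenbasis and divide each coordinate by its standard deviation. Then $\N(0,B)$ becomes $\N(0,I)$ on $\R^{\mathbb N}$, with Cameron--Martin space $\ell^2$. This change of variables affects neither TV distances nor the class of schemes defined below. We write $\rho^d$ for the law of the first $d$ coordinates under $\rho$.

The Gaussian part of the target is
\[
\mu_K=\N(0,I+K),\qquad K=K^*,\qquad \|K\|\le\tfrac12,
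\]
where the \emph{mismatch} $K$ is unknown and need not be diagonal. Let $\sigma_j(K)=\inf\{\|K-F\|:\operatorname{rank}F<j\}$ be its singular values, and let $\|K\|_p$ be the Schatten norm, that is, the $\ell^p$ norm of this sequence. By the Feldman--H\'ajek theorem, $\mu_K$ and $\mu_0$ are equivalent if $\|K\|_2<\infty$, and singular otherwise.

Given $\frac12\ge\kappa_1\ge\kappa_2\ge\cdots\ge0$, let $\mathcal M(\kappa)$ be the class of probability measures $\rho=f\mu_K$ such that $\sigma_j(K)\le\kappa_j$ for all $j$ and, for some $\ell<\infty$,
\begin{equation}\label{eq:lip}
|\log f(x+h)-\log f(x)|\le \ell\,|h|,\qquad x\in\R^{\mathbb N},\ h\in\ell^2 .
\end{equation}
This class contains posteriors with Lipschitz log-likelihood. It also contains all mixtures $\sum_iw_i\N(m_i,I+K)$ with means bounded in $\ell^2$, however far apart the modes are.

\paragraph{Score-Based Schemes.}
For a smoothing covariance $C\succeq0$ on $\R^d$, the annealed score is
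\[
s_C(x)=\nabla\log\bigl(\rho^d*\N(0,C)\bigr)(x).
\]
In one \emph{evaluation}, the sampler chooses $C$ and $x$ and receives $s_C(x)$. It may instead choose a direction $v$ as well and receive the Jacobian--vector product $\nabla s_C(x)v$. For a centered Gaussian target the two kinds of evaluation are equivalent. Our own samplers use only $C\succ0$, for which $s_C$ is smooth.

An \emph{$N$-evaluation scheme} specifies, for each $d$, a randomized measurable procedure that makes at most $N$ adaptive evaluations and returns $Y^d\in\R^d$. Computation between evaluations is unrestricted. Examples are $N$ steps of Euler--Maruyama or ELP from a known initial law, with arbitrary smoothing covariances and preconditioners. For Gaussian targets, fully implicit steps are covered too: a backward Euler step of length $h$ with preconditioner $\Gamma$ amounts to one evaluation with smoothing $C+h\Gamma$.

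\paragraph{On the Role of Tuning.}
A dimension-uniform guarantee allows the parameters of the scheme to depend on the target and on the accuracy, but not on $d$. We allow any finite amount of such information, including a description of a coarse marginal.

\begin{definition}\label{def:samplable}
A class of targets is \emph{$N$-samplable} if there is a countable family of $N$-evaluation schemes with the following property. For every target $\rho$ in the class and every $\varepsilon>0$, some member of the family satisfies
\[
\sup_{d\ge1}\TV\bigl(\rho^d,\Law(Y^d)\bigr)\le\varepsilon .
\]
\end{definition}

This definition separates the evaluations that must be made at full resolution from work that can be done once at a fixed resolution. Proposition~\ref{prop:pade} and Theorem~\ref{thm:entropy} give guarantees that use no coarse description.

\section{A High-Frequency Obstruction for All Score-Based Schemes}\label{sec:lower}

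If $K$ is known to be diagonal, one evaluation at $(1,\dots,1)$ reveals the covariance of $\mu_K^d$. The obstruction studied here is therefore invisible in co-diagonal models. Without that assumption it is already present for Gaussian targets.

\begin{theorem}\label{thm:lower}
Let $N\ge0$ and suppose that $\sum_j\kappa_j^{4N+2}=\infty$. There is a random operator $K$, with $\sigma_j(K)\le\kappa_j$ for all $j$, such that every $N$-evaluation scheme run on the target $\mu_K$ satisfies
\[
\lim_{d\to\infty}\E_K\TV\bigl(\mu_K^d,\Law(Y^d\mid K)\bigr)=1 .
\]
Consequently, for every countable family of such schemes, there is a single target $\mu_K\in\mathcal M(\kappa)$ on which every member has $\limsup_d\TV(\mu_K^d,\Law(Y^d))=1$.
\end{theorem}

The proof, given in Appendix~\ref{app:lower}, rests on parity. Take a block of coordinates on which $K=\eta G$, where $G$ is a random symmetric matrix and $\eta$ is small. For the direction $\hat X$ of a vector $X$, consider
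\[
z\longmapsto\ip{\hat X}{(1-zG+z^2)^{-1}\hat X}.
\]
For a true sample this function is close to $1+\eta z$. For the output of a scheme, we show that it is close to a ratio of two polynomials of degree at most $2N$ that are \emph{nonnegative on the real line}, whatever smoothing covariances were used. Since $1+\eta z$ changes sign, such a ratio cannot match it to high order. If the first $2N$ coefficients are right, the next one has a bias of order $\eta^{2N+1}$, and the sign of this bias does not depend on the scheme. In a block of size $d$ the coefficients fluctuate by $d^{-1/2}$. Summing the squared signal-to-noise ratios $d\eta^{4N+2}$ over dyadic blocks gives the series in \eqref{eq:main}.

A single block gives a quantitative bound. It persists under exact initialization, the setting of \cite{source}.

\begin{proposition}\label{prop:finite}
There are absolute constants $c,d_0$ such that, for $d\ge d_0$ and $0<\eta\le1/6$, every $N$-evaluation scheme satisfies
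\[
\sup_{\|K\|\le3\eta}\TV\bigl(\mu_K^d,\Law(Y^d)\bigr)\ge1-\frac{c^{N+1}}{\sqrt d\,\eta^{2N+1}} .
\]
If the scheme first chooses $C_0\succeq I$ and receives an exact sample from $\mu_K^d*\N(0,C_0)$, the same bound holds with $N+1$ in place of $N$.
\end{proposition}

In particular, the Loewner bounds $0.99B\preceq\Sigma\preceq1.01B$ on the target covariance $\Sigma$ do not allow any scheme to remove a smoothing of size $B$ in a bounded number of steps. Removing such a smoothing is what ELP achieves in the main example of \cite{source}, where $B$ is known exactly.

\section{Dimension-Uniform Sampling Without the Exact Linear Part}\label{sec:upper}

\paragraph{A Scheme Attaining the Threshold.}
Put $M=2N+1$ and $t_k=\tan^2(\pi k/M)$ for $1\le k\le N$. Draw $g\sim\N(0,I_d)$ and return
\begin{equation}\label{eq:pade}
Y^d=Mg+\frac2M\sum_{k=1}^Nt_k(1+t_k)\,s_{t_kI}(g).
\end{equation}
For a Gaussian target, this applies a Pad\'e approximant of the square root of the covariance to $g$.

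\begin{proposition}\label{prop:pade}
For the target $\mu_K$, the scheme \eqref{eq:pade} satisfies
$\sup_d\TV(\mu_K^d,\Law(Y^d))\le\|K\|_{4N+2}^{2N+1}$.
\end{proposition}

For a multimodal target we draw a fixed number of low-frequency coordinates from a coarse description, and apply \eqref{eq:pade} to the conditional law of the others. Together with Theorem~\ref{thm:lower}, this gives the main result. All proofs for this section are in Appendix~\ref{app:upper}.

\begin{theorem}\label{thm:main}
For every $N\ge0$, the class $\mathcal M(\kappa)$ is $N$-samplable if and only if
\[
\sum_{j\ge1}\kappa_j^{4N+2}<\infty .
\]
If the series diverges, no countable family of $N$-evaluation schemes even achieves a dimension-uniform error less than one for each target in the class.
\end{theorem}

For $\kappa_j\asymp j^{-a}$, the number of evaluations needed is the least $N$ with $a(4N+2)>1$. It is zero for $a>1/2$, one for $1/6<a\le1/2$, and two for $1/10<a\le1/6$. For $\kappa_j\asymp1/\log(j+1)$ no finite number suffices, although the mismatch is compact.

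\paragraph{A Diffusion Scheme for General Targets.}
We now drop both \eqref{eq:lip} and the coarse description. The F\"ollmer process of $\rho^d$, a reparametrization of the reverse diffusion, has drift
\begin{equation}\label{eq:drift}
u_\tau(z)=\frac1\tau\Bigl(z+s_{\frac{1-\tau}\tau I}(z/\tau)\Bigr),\qquad0<\tau<1 .
\end{equation}
Integrating its linear part exactly would require $K$. We use a few derivatives of the score to shape the noise instead.

\begin{definition}\label{def:scheme}
Fix integers $n\ge2$ and $q\ge0$, and let $\tau_0\in(0,1)$, $h=(1-\tau_0)/n$, and $\tau_k=\tau_0+kh$. Let $T_q$ be the Taylor polynomial of degree $q$ of $\sqrt{1+x}$ at zero. Starting from $Y_0\sim\N(0,\tau_0I_d)$, with independent standard Gaussian vectors $\xi_k$, set
\[
Y_{k+1}=Y_k+h\,u_{\tau_k}(Y_k)+\sqrt h\;T_q\bigl(h\nabla u_{\tau_k}(Y_k)\bigr)\xi_k,\qquad0\le k<n,
\]
and return $Y^d=Y_n$. This takes $n(q+1)$ evaluations.
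\end{definition}

\paragraph{A Dimension-Uniform Error Bound.}
Let $\mu=\N(\bar x,I+K)$, with an arbitrary mean $\bar x$. The entropy lost under smoothing is
\[
\omega_d(t)=\KL(\rho^d\,\|\,\mu^d)-\KL\bigl(\rho^d*\N(0,tI)\,\|\,\mu^d*\N(0,tI)\bigr).
\]

\begin{theorem}\label{thm:entropy}
Assume that $\KL(\rho\,\|\,\mu)<\infty$ and let $p=2q+2$. For an absolute constant $c$, the scheme of Definition~\ref{def:scheme} satisfies
\[
\TV\bigl(\rho^d,\Law(Y^d)\bigr)^2\le c\left[\omega_d\Bigl(\frac2n\Bigr)+n\Bigl(\frac{8\|K\|_p}{n}\Bigr)^{p}+\tau_0\KL(\rho^d\,\|\,\mu_0^d)\right].
\]
Moreover, $\sup_d\omega_d(t)\to0$ as $t\to0$, and $\omega_d(t)\le t\,\mathcal I_d/2$, where $\mathcal I_d=\int|\nabla\log(d\rho^d/d\mu^d)|^2\,d\rho^d$.
\end{theorem}

The first term accounts for the non-Gaussian part of the target, and the second for the mismatch. The third costs no evaluations, because $\tau_0$ may be arbitrarily small. If $\bar x=0$, then $\KL(\rho^d\|\mu_0^d)\le c(d+\KL(\rho\|\mu))$, so $\tau_0=1/(nd)$ suffices.

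Every mixture satisfying the summability conditions of \cite{source} is covered, in TV, with $K=0$ and $B$ the diagonal lower envelope of the component covariances. Indeed, those conditions bound the relative Hilbert--Schmidt differences of the covariances and the Cameron--Martin differences of the means. Theorem~\ref{thm:entropy} also applies to non-diagonal and nonsmooth targets, and to targets singular with respect to the reference. Its cost has the right order.

\begin{corollary}\label{cor:order}
Fix $\varepsilon\in(0,1)$ and $\mathcal I\ge0$. For $2\le p\le\infty$ and $d\ge3$, let $N_*(p,d)$ be the least number of evaluations with which one procedure attains TV error at most $\varepsilon$ on all targets on $\R^d$ that have $\mathcal I_d\le\mathcal I$ relative to some $\mu_K^d$ with $\|K\|_p\le1/2$. Then
\[
1+N_*(p,d)\asymp\min\{p,\log d\},
\]
with constants depending only on $\varepsilon$ and $\mathcal I$.
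\end{corollary}

\section{Discussion and Future Work}

We identified the knowledge of the covariance that dimension-uniform score-based sampling requires. Hilbert--Schmidt accuracy is more than is needed, since any Schatten class suffices, while accuracy in operator norm is not enough. Between the two, each evaluation is worth exactly four units of the summability exponent. For Gaussian targets the threshold is attained by fixed noise levels with smoothing proportional to the reference covariance. Adaptive design of the smoothing and of the preconditioner can therefore change constants, but not this exponent.

Our results have three limitations. They assume exact scores, which strengthens the lower bounds but leaves the robustness of the upper bounds open. They concern TV, and weaker metrics that discount high frequencies behave differently. Finally, the converse is a worst case over all mismatches below a given spectral envelope. It would be interesting to find the thresholds for structured families, such as pseudodifferential covariances with unknown symbols, and for mixtures with mutually singular components.

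\appendix

\section{Proofs of Section~\ref{sec:lower}}\label{app:lower}

We first analyze one block and then combine the blocks. Throughout, $M=2N+1$, the letter $c$ denotes absolute constants, and $\lesssim$ and $O(\cdot)$ hide a factor $c^{N+1}$.

\subsection{The One-Block Estimate}

\paragraph{The Prior and the Test Statistics.}
Let $G$ be a symmetric $d\times d$ matrix with density proportional to
\begin{equation}\label{eq:prior}
(3-\|G\|)_+\,e^{-d\Tr G^2/4}.
\end{equation}
Without the first factor this is the Gaussian orthogonal ensemble, whose norm tends to $2$ in probability \cite{agz}. Hence there is an absolute $d_0$ such that, for $d\ge d_0$,
\begin{equation}\label{eq:barrier}
\E\,(3-\|G\|)^{-1}\le2 .
\end{equation}
The target is $\N(0,I+\eta G)$ with $0<\eta\le1/6$. Up to a known factor, the $i$-th evaluation returns
\[
y_i=(G+S_i)^{-1}x_i,\qquad S_i=(I+C_i)/\eta,\qquad\text{where }0\prec(G+S_i)^{-1}\preceq2\eta I .
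\]
Let $\mathcal F_k$ be generated by the random seed and by $y_1,\dots,y_k$, and write $\E_k=\E[\,\cdot\mid\mathcal F_k]$.

Define the Chebyshev polynomials $U_k$ by $(1-zx+z^2)^{-1}=\sum_{k\ge0}U_k(x)z^k$. They satisfy $xU_k=U_{k+1}+U_{k-1}$ and $|U_k|\le3^k$ on $[-3,3]$. For $k\ge1$ they have mean zero under the semicircle law on $[-2,2]$. For $X\in\R^d$ let $\hat X=X/|X|$, or a fixed unit vector if $X=0$, and set
\[
\delta_k=\ip{\hat X}{U_k(G)\hat X}-\eta\,\mathbf 1_{\{k=1\}},\qquad k\ge1 .
\]

\begin{lemma}\label{lem:block}
For $d\ge d_0$ and $A=c^{N+1}$, the following hold for $1\le k\le M$.
\begin{enumerate}
\item[(i)] If $X\sim\N(0,I+\eta G)$ given $G$, then $|\E\delta_k|\le A/d$ and $\E\delta_k^2\le A/d$.
\item[(ii)] Let $X$ be the output of a procedure with $N$ evaluations. There are real variables $\bar\delta_k$ and $\beta\in[0,1]$, which are fixed functions of $X$ and of the pairs $(y_i,Gy_i)_{i\le N}$, such that
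\begin{equation}\label{eq:fluct}
\E\bigl|\E_N(\delta_k-\bar\delta_k)\bigr|\le\frac Ad,\qquad
\E(\delta_k-\bar\delta_k)^2\le\frac Ad,\qquad \E\beta\le\frac A{\sqrt d},
\end{equation}
and
\begin{equation}\label{eq:bias}
\bar\delta_M\le-\frac{\eta^M}A+A(\eta+\beta)\Bigl(\beta+\sum_{k<M}|\bar\delta_k|\Bigr).
\end{equation}
\end{enumerate}
\end{lemma}

We prove this after four auxiliary lemmas.

\paragraph{The Posterior Law.}
Let $E_k=\operatorname{span}(y_1,\dots,y_k)$ and $F_k=E_k^\perp$. Call the $i$-th evaluation \emph{informative} if $y_i\notin E_{i-1}$. Since $Gy_i=x_i-S_iy_i$, the action of $G$ on $E_k$ is $\mathcal F_k$-measurable. Only the compression $H$ of $G$ to $F_k$ remains unknown.

\begin{lemma}\label{lem:posterior}
Given $\mathcal F_k$, the matrix $H$ has density proportional to $e^{-d\Tr H^2/4}\psi_k$, where
\[
\psi_k=(3-\|G\|)_+\prod_{i\le k\ \mathrm{informative}}\det(G+S_i).
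\]
Moreover, there are an $\mathcal F_k$-measurable symmetric matrix $S$ and vector $x'$ such that
\begin{equation}\label{eq:schur}
P_{F_k}y_{k+1}=Rx',\qquad R=(H+S)^{-1},\qquad0\prec R\preceq2\eta I .
\end{equation}
\end{lemma}

\begin{proof}
The first claim holds for $k=0$. Assume it for $k$, and write $T=G+S_{k+1}$ and $x=x_{k+1}$ in blocks along $E=E_k$ and $F=F_k$. The blocks $T_{EE}$ and $T_{FE}$ are known. Hence the Schur complement $T_{FF}-T_{FE}T_{EE}^{-1}T_{EF}$ equals $H+S$ with $S$ known, and its inverse is a compression of $T^{-1}$. This gives \eqref{eq:schur} with $x'=x_F-T_{FE}T_{EE}^{-1}x_E$.

The $E$-component of $y_{k+1}$ is a known affine function of $y=Rx'$, so the evaluation reveals exactly $y$. If $x'=0$, it is uninformative and reveals nothing. Otherwise the map $H\mapsto y$ has the surjective differential $Z\mapsto-RZy$. Its normal Jacobian is $\det R$ times a function of $y$ alone. Its level sets are the affine spaces $\{Hy=x'-Sy\}$, which are parametrized by the compression of $H$ to $F_{k+1}$. By the coarea formula, conditioning on $y$ restricts the density to the level set and multiplies it by $1/\det R=\det T/\det T_{EE}$. The denominator is known, which proves the claim for $k+1$.
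\end{proof}

\paragraph{Integration by Parts and Concentration.}
Fix an $\mathcal F_k$-measurable orthonormal basis $(e_i)$ of $F_k$. Let $\partial_Z$ denote differentiation in the symmetric direction $Z$. For a matrix field $Y(H)$, put
\[
\partial_{ij}=\partial_{e_ie_j^\top+e_je_i^\top},\qquad \dv Y=\sum_{i,j}\partial_{ij}Y_{ij}.
\]
Functions of $H$ below may depend on $\mathcal F_k$. They are considered on the convex set $\{\|G\|\le3\}$, with the Hilbert--Schmidt metric.

\begin{lemma}\label{lem:ibp}
Let $k\le N$. A $1$-Lipschitz function of $H$ has conditional variance at most $2/d$. If $Y$ is smooth with trace norm $\|Y\|_1\le1$, then
\begin{equation}\label{eq:ibp}
\E\Bigl|\E_k\Bigl[\Tr(HY)-\frac1d\dv Y\Bigr]\Bigr|\le\frac{2(N+2)}d .
\end{equation}
\end{lemma}

\begin{proof}
The function $\psi_k$ is log-concave, so the first claim is the Brascamp--Lieb inequality \cite{bl}. The conditional density is Lipschitz and compactly supported, and $\partial_{ij}(d\Tr H^2/4)=dH_{ij}$. Integration by parts therefore gives
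\[
\E_k\bigl[d\Tr(HY)-\dv Y\bigr]=\E_k\,\partial_{Y+Y^\top}\log\psi_k .
\]
Finally, $|\partial_Z\log\psi_k|\le\bigl((3-\|G\|)^{-1}+k\bigr)\|Z\|_1$, and \eqref{eq:barrier} applies.
\end{proof}

Call a function $\xi$ of $H$ \emph{negligible} if it is $O(1)$-bounded and $O(1)$-Lipschitz, and $\E|\E_k\xi|\lesssim1/d$. By Lemma~\ref{lem:ibp}, a negligible function satisfies $\E\xi^2\lesssim1/d$.

\begin{lemma}\label{lem:semicircle}
Let $k\le N$, and let $e,e'\in F_k$ be $\mathcal F_k$-measurable with norm at most $3$. Then $\ip e{U_j(H)e'}$ is negligible for $1\le j\le M+1$.
\end{lemma}

\begin{proof}
Let $m_j$ be the moments of the semicircle law, so that $m_0=1$ and $m_{j+1}=\sum_{i<j}m_im_{j-1-i}$. Let $r_j$ be the supremum of $\E|\E_k\Tr(H^jZ)-m_j\Tr Z|$ over $\mathcal F_k$-measurable $Z$ with $\|Z\|_1\le1$. Direct differentiation gives
\[
\dv(H^jZ)=\sum_{i<j}\Tr(H^i)\Tr(H^{j-1-i}Z)+j\Tr(H^{j-1}Z).
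\]
Apply \eqref{eq:ibp}, and use the variance bound to factor the conditional expectation of each product $d^{-1}\Tr(H^i)\cdot\Tr(H^{j-1-i}Z)$. The matrix $Z=I/d$ is admissible, and its trace is within $N/d$ of one. Therefore $r_0=0$ and
\[
r_{j+1}\le2\sum_{i<j}3^{j-1-i}r_i+c^{j+1}(N+1)/d .
\]
By induction, $r_j\lesssim1/d$ for $j\le M+1$. Now take $Z$ proportional to $e'e^\top$ and expand $U_j$ in monomials. The bounds on the size and on the Lipschitz constant follow from $\|H\|\le3$.
\end{proof}

\paragraph{A Triangular Factorization.}
For each informative evaluation $i$, let $v_i$ be the unit vector in the direction of $P_{F_{i-1}}y_i$. These vectors, in order, are the columns of a matrix $V$ with at most $N$ orthonormal columns. Put
\[
J=V^\top GV,\qquad\Xi=P_{F_N}GV .
\]
Let $L$ be the lower triangular matrix with $L+L^\top=J$. The next lemma is the constraint that every choice of smoothing covariances must obey.

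\begin{lemma}\label{lem:factor}
The variable
\[
\beta=\min\Bigl\{1,\ \|L^\top L+\Xi^\top\Xi-I\|+\sum_i\bigl(|L_{ii}|-2\eta\bigr)_+\Bigr\}
\]
satisfies $\E\beta\lesssim d^{-1/2}$.
\end{lemma}

\begin{proof}
Let $W=VL+\Xi$, so that $W^\top W=L^\top L+\Xi^\top\Xi$. Work on the event that evaluation $k+1$ is informative, which is $\mathcal F_k$-measurable by \eqref{eq:schur}. With $H$ and $R$ as there, the corresponding columns of $V$ and $W$ and the diagonal entry of $L$ are
\[
v=\frac{Rx'}{|Rx'|},\qquad w=Hv-\lambda v,\qquad\lambda=\tfrac12\ip v{Hv}.
\]
Set $\theta=d^{-1}\Tr R\in[0,2\eta]$ and $\tilde R=(I-vv^\top)R$. We have $\partial_ZR=-RZR$ and $\partial_Zv=-\tilde RZv$. In particular, $v$ and $R$ are $1$-Lipschitz, whatever $S$ and $x'$ are. Since $v^\top\tilde R=0$, we also have $\sum_j\partial_{ij}v_j=-(\Tr\tilde R)\,v_i$, where subscripts now denote coordinates. For an $\mathcal F_k$-measurable $e\in F_k$ with $|e|\le3$, it follows that
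\begin{align*}
\dv(ev^\top)&=-\ip ev\Tr\tilde R,\qquad\qquad \dv(vv^\top)=-2\Tr\tilde R,\\
\dv(Hvv^\top)&=\dim F_k+1-\ip v{Hv}\Tr\tilde R-\Tr(H\tilde R)-\ip v{H\tilde Rv},\\
\dv(R/d)&=-\bigl((\Tr R)^2+\Tr R^2\bigr)/d .
\end{align*}
All four fields have bounded trace norm, and $R-\tilde R$ has rank one. By \eqref{eq:ibp}, the following functions are therefore negligible:
\[
\ip e{Hv+\theta v},\qquad2\lambda+2\theta,\qquad
|Hv|^2-1+2\lambda\theta+\tfrac1d\Tr(HR),\qquad\tfrac1d\Tr(HR)+\theta^2 .
\]
Write $\approx$ for equality up to an error of $L^1$ norm $O(d^{-1/2})$. We obtain $\lambda\approx-\theta$ and $|Hv|^2\approx1+3\theta^2$. Hence
\[
|w|^2=|Hv|^2-3\lambda^2\approx1,\qquad\ip ew\approx0 .
\]
Each earlier column of $W$ is $\mathcal F_k$-measurable and has norm at most $3$. Taking $e$ to be its projection on $F_k$ shows that its inner product with $w$ is $\approx0$. Summing over the entries of $W^\top W-I$ and the diagonal of $L$ proves the lemma.
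\end{proof}

\paragraph{The Parity Argument.}

\begin{proof}[Proof of Lemma~\ref{lem:block}]
(i) We may take $X$ proportional to $(I+\eta G)^{1/2}e$, where $e$ is a uniform unit vector independent of $G$. With $\chi_j=\ip e{U_j(G)e}$,
\[
\delta_k=\frac{\chi_k+\eta(\chi_{k-1}+\chi_{k+1})}{1+\eta\chi_1}-\eta\mathbf 1_{\{k=1\}} .
\]
Here $\chi_0=1$ and the denominator is at least $1/2$. So $\delta_k$ is a linear form in $\chi_1,\dots,\chi_{M+1}$ plus $O(\sum_{j=1}^{M+1}\chi_j^2)$. Lemma~\ref{lem:semicircle} at stage $0$ gives both bounds.

(ii) Write $\hat X=Va+b$ with $b\in F_N$, and let $H$ be the compression of $G$ to $F_N$. For a symmetric matrix $\mathcal R$ on $F_N$, define
\[
\Psi_z(\mathcal R)=b^\top\mathcal Rb+(a+z\Xi^\top\mathcal Rb)^\top
\bigl((1+z^2)I-zJ-z^2\Xi^\top\mathcal R\,\Xi\bigr)^{-1}(a+z\Xi^\top\mathcal Rb).
\]
Block inversion of $1-zG+z^2$ gives the first of the following identities of power series. The second defines $\bar\delta_k$:
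\[
\Psi_z\Bigl(I+\sum_{j\ge1}U_j(H)z^j\Bigr)=1+\eta z+\sum_{k\ge1}\delta_kz^k,\qquad
\Psi_z(I)=1+\eta z+\sum_{k\ge1}\bar\delta_kz^k .
\]
Both $\bar\delta_k$ and the variable $\beta$ of Lemma~\ref{lem:factor} are functions of $X$ and the pairs $(y_i,Gy_i)$.

Truncating the sum over $j$ at $M$ does not change $\delta_1,\dots,\delta_M$. After truncation, the first expression depends on $H$ only through
\[
\Theta(z)=\sum_{j=1}^Mz^j\,[\Xi\ \ b]^\top U_j(H)\,[\Xi\ \ b].
\]
For $|z|\le1/100$ we have $\|\Theta(z)\|\le1$, and the matrix being inverted is within $1/2$ of the identity. Thus the difference of the two expressions is an $\mathcal F_N$-measurable bounded linear form in $\Theta(z)$, plus $O(\|\Theta(z)\|^2)$. Lemma~\ref{lem:semicircle} and Cauchy's formula on $|z|=1/100$ give the first two bounds in \eqref{eq:fluct}. The third is Lemma~\ref{lem:factor}.

Cauchy's formula also gives $|\bar\delta_M|\lesssim1$, so \eqref{eq:bias} holds when $\beta=1$. Suppose that $\beta<1$, so that $\|L\|\le\sqrt2$. Consider
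\[
\pi(z)=\det\bigl(I-zJ+z^2(I-\Xi^\top\Xi)\bigr),\qquad\nu(z)=\pi(z)\Psi_z(I).
\]
By Cramer's rule, both are polynomials of degree at most $2N$. By the definition of $\beta$, on $|z|=1$,
\begin{equation}\label{eq:factorization}
I-zJ+z^2(I-\Xi^\top\Xi)=(I-zL^\top)(I-zL)+O(\beta).
\end{equation}
Take determinants and adjugates, and put $Q(z)=\prod_i(1-zL_{ii})$. Up to polynomials of degree at most $2N$ with coefficients $O(\beta)$, we obtain for real $z$
\begin{equation}\label{eq:squares}
\pi(z)=Q(z)^2,\qquad
\nu(z)=|b|^2Q(z)^2+\bigl|\adj(I-zL^\top)(a+z\Xi^\top b)\bigr|^2 .
\end{equation}
In particular, all coefficients of $\pi$ other than $\pi(0)=1$ are $O(\eta+\beta)$.

Let $\Delta=\sum_{k<M}|\bar\delta_k|$ and
\[
D(z)=\nu(z)-(1+\eta z)\pi(z)=\pi(z)\sum_{k\ge1}\bar\delta_kz^k .
\]
The first expression shows that $D$ is a polynomial of degree at most $M$. The second shows that its coefficients satisfy
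\[
D_k=O(\Delta)\quad(k<M),\qquad D_M=\bar\delta_M+O\bigl((\eta+\beta)\Delta\bigr).
\]
The polynomial $t\mapsto Q(-t/\eta)$ has degree at most $N$ and equals one at $t=0$. By Chebyshev's extremal inequality for polynomials, there is $t\in[9/8,5/4]$ with $Q(-t/\eta)^2\ge c^{-N}$. Evaluate $D$ at $z=-t/\eta$, where $1+\eta z\le-1/8$. The right-hand sides in \eqref{eq:squares} are nonnegative and $M$ is odd, so
\[
\tfrac18c^{-N}-O(\beta\eta^{-2N})\le D(z)\le-D_M\,t^M\eta^{-M}+O(\Delta\eta^{-2N}).
\]
Multiplying by $\eta^Mt^{-M}$ and inserting the formula for $D_M$ gives \eqref{eq:bias}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\paragraph{Construction of the Target.}
Block $m$ consists of the $d_m=2^m$ coordinates $2^m\le j<2^{m+1}$. Set
\[
\eta_m=\min\bigl\{\kappa_{2^{m+1}}/3,\ d_m^{-1/(2M)}\bigr\},\qquad\alpha_m=\sqrt{d_m}\,\eta_m^M\le1 .
\]
By Cauchy condensation, $\sum_m\alpha_m^2=\infty$. Call $m\ge1$ \emph{active} if $d_m\ge d_0$ and $\alpha_m\ge1/m$. The sum over active blocks still diverges. Let $K$ equal $\eta_mG_m$ on each active block, with independent $G_m$ drawn from \eqref{eq:prior}, and zero elsewhere. If $j$ lies in block $m$, removing the earlier blocks is a perturbation of rank less than $j$. Hence $\sigma_j(K)\le\kappa_{2^{m+1}}\le\kappa_j$.

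\paragraph{Reduction to One Block.}
Fix a finite set $\mathcal S$ of active blocks, all at least $m_1$, with $\Lambda=\sum_{m\in\mathcal S}\alpha_m^2\ge1$. Let $d$ be large enough to contain them. For $m\in\mathcal S$, use the index $1$ for block $m$ and $2$ for the other coordinates, so that the covariance is $\Sigma_1\oplus\Sigma_2$. The first component of $y=(\Sigma_1\oplus\Sigma_2+C)^{-1}x$ is $y_1=(\Sigma_1+C')^{-1}x'$, where
\[
C'=C_{11}-C_{12}(\Sigma_2+C_{22})^{-1}C_{21}\succeq0,\qquad x'=x_1-C_{12}(\Sigma_2+C_{22})^{-1}x_2 .
\]
Given $\Sigma_2$, the vector $y_1$ determines $y$. If the other blocks are included in its seed, the scheme is thus an $N$-evaluation procedure for block $m$.

Lemma~\ref{lem:block} provides variables $\delta^m_k$, $\bar\delta_k^m$, and $\beta_m$. Its $\sigma$-field $\mathcal F_N$ becomes the $\sigma$-field $\mathcal G_m$ generated by the seed, all responses, and all $G_{m'}$ with $m'\ne m$. Since each response reveals $(I+K)y=x-Cy$ on the first $d$ coordinates, the variables $\bar\delta^m_k$ are functions of the seed and the responses alone.

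\paragraph{The Test.}
Let $\mathcal T$ be the event, depending on $K$ and a vector $X$, that
\begin{equation}\label{eq:test}
|\delta_k^m|\le m\,d_m^{-1/2}\quad(k<M,\ m\in\mathcal S)
\qquad\text{and}\qquad
\sum_{m\in\mathcal S}\alpha_m\sqrt{d_m}\,\delta_M^m>-\frac\Lambda{4A}.
\end{equation}
For $X\sim\mu_K^d$, the blocks are independent. By Lemma~\ref{lem:block}(i), the sum in \eqref{eq:test} has mean $O(1)$ and variance $O(\Lambda)$. Chebyshev's inequality gives $\mathbb P(\mathcal T)\ge1-O(m_1^{-1}+\Lambda^{-1/2})$.

Now let $X=Y^d$. By \eqref{eq:fluct}, outside an event of probability $O(1/m_1)$,
\[
\beta_m\le m^2d_m^{-1/2},\qquad|\delta_k^m-\bar\delta_k^m|\le m\,d_m^{-1/2}\qquad(k<M,\ m\in\mathcal S).
\]
If the first condition in \eqref{eq:test} also holds, then \eqref{eq:bias} yields
\[
\sqrt{d_m}\,\bar\delta_M^m\le-\frac{\alpha_m}A+O\bigl(m^4\,2^{-m/(2M)}\bigr)\le-\frac{\alpha_m}{2A}.
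\]
The last step holds for $m_1$ large in terms of $N$, because $\alpha_m\ge1/m$. Put $\zeta_m=\sqrt{d_m}(\delta_M^m-\bar\delta_M^m)$. The second condition in \eqref{eq:test} then forces $\sum_m\alpha_m\zeta_m>\Lambda/(4A)$.

Every $\zeta_{m'}$ with $m'<m$ is $\mathcal G_m$-measurable. By \eqref{eq:fluct}, the conditional mean of $\zeta_m$ given these variables has $L^1$ norm at most $Ad_m^{-1/2}$, and $\E\zeta_m^2\le A$. The Doob decomposition gives
\[
\E\Bigl|\sum_{m\in\mathcal S}\alpha_m\zeta_m\Bigr|\le\sqrt{A\Lambda}+A\sum_md_m^{-1/2}.
\]
Hence $\mathbb P(\mathcal T)=O(m_1^{-1}+\Lambda^{-1/2})$ for the output of the scheme.

The expected TV distance is at least the difference of the two probabilities. Taking $m_1$ and then $\Lambda$ large proves the limit. By Fatou's lemma, each scheme has $\limsup_d\TV=1$ for almost every $K$. A countable intersection gives the last assertion. \qed

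\subsection{Proof of Proposition~\ref{prop:finite}}

Take $K=\eta G$. By \eqref{eq:bias}, the output satisfies $\eta^M\le2A^2(\beta+\sum_{k\le M}|\bar\delta_k|)$. Consider the event $\sum_{k\le M}|\delta_k|\le\eta^M/(4A^2)$. By Lemma~\ref{lem:block} and Markov's inequality, a true sample lies outside it, and the output lies inside it, with probabilities $O(d^{-1/2}\eta^{-M})$. This proves the first claim.

For the second, it suffices to prove Lemma~\ref{lem:block}(ii) with the initial sample counted as one more evaluation. Let $S_0=(I+C_0)/\eta$, so that $\|(G+S_0)^{-1}\|\le2\eta/3$. The sample can be written as $\sqrt\eta\,(G+S_0)y$, where $y\sim\N(0,(G+S_0)^{-1})$ given $G$. We reveal $y$ and then $Gy$, and take $v=y/|y|$ as the first column of $V$.

Given $y$, the density \eqref{eq:prior} is multiplied by $\det(G+S_0)^{1/2}e^{-y^\top Gy/2}$. So Lemma~\ref{lem:ibp} holds with $\Tr(GY)+y^\top Yy/d$ in place of $\Tr(HY)$. The fields $vv^\top$ and $(I-vv^\top)Gvv^\top$ have divergences $0$ and $d-1$. In the notation of Lemma~\ref{lem:factor}, this gives
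\[
J_{11}\approx-|y|^2/d,\qquad|(I-vv^\top)Gv|^2\approx1 .
\]
Since $|y|^2\le\frac23\eta|g|^2$ for a standard Gaussian vector $g$, we have $J_{11}\approx-\theta_0$, where $\theta_0=\min\{|y|^2/d,\,2\eta/3\}$.

Revealing $Gy$ is a linear conditioning, after which the exponential factor is constant. Lemmas~\ref{lem:posterior}--\ref{lem:semicircle} therefore hold with the extra log-concave factor $\det(G+S_0)^{1/2}$ in $\psi_k$. Define $L$ as before, except that $L_{11}=0$. The first column of $W=VL+\Xi$ is then $(I-vv^\top)Gv$, so Lemma~\ref{lem:factor} holds with $|J_{11}+\theta_0|$ added to the sum defining $\beta$. As $L^\top e_1=0$, the product in \eqref{eq:factorization} becomes
\[
(I-zL^\top)(I+z\theta_0e_1e_1^\top)(I-zL).
\]
At $z=-t/\eta$ with $t\in[9/8,5/4]$, the middle factor is positive definite with determinant at least $1/6$. Hence the approximation of $\nu$ is still nonnegative there, and that of $\pi$ is at least $Q^2/6$. The rest of the parity argument is unchanged. \qed

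\section{Proofs of Section~\ref{sec:upper}}\label{app:upper}

We write $\Hel^2(P,Q)=1-\int\sqrt{dP\,dQ}$. Recall that $\Hel$ is a metric, that $\Hel^2\le\KL$, and that $\TV^2\le1-(1-\Hel^2)^2$. The affinity $1-\Hel^2$ is multiplicative over products. For $\N(0,1)$ and $\N(0,s^2)$ with $s>0$, its square is $2s/(1+s^2)$.

\subsection{Proof of Proposition~\ref{prop:pade}}

Define
\[
r(x)=\sqrt x\;\frac{1+b(x)^M}{1-b(x)^M},\qquad b(x)=\frac{1-\sqrt x}{1+\sqrt x}.
\]
This is a ratio of two polynomials of degree $N$ in $x$, with $r(\infty)=M$. Substituting $x=-\tan^2\phi$ gives $r=\tan\phi\,\cot(M\phi)$. Thus its poles are the points $-t_k$, with residues $-\frac2Mt_k(1+t_k)$.

Let $\Sigma$ be the covariance of $\mu_K^d$, with eigenvalues $x_j$. Since $s_{tI}(g)=-(\Sigma+tI)^{-1}g$, the output \eqref{eq:pade} is $r(\Sigma)g$. Therefore
\[
\TV^2\le1-\prod_j\frac{1-b(x_j)^{2M}}{1+b(x_j)^{2M}}\le2\sum_jb(x_j)^{2M}.
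\]
To conclude, note that $|b(x)|\le|x-1|/2$ for $x\ge1/2$, and that compression does not increase Schatten norms. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

The divergent case is Theorem~\ref{thm:lower}. Assume \eqref{eq:main}, and let $\rho=f\mu_K\in\mathcal M(\kappa)$. Let $\Sigma$ be the covariance of $\mu_K^d$, and let $P_d$ be the projection on the first $d$ coordinates.

\paragraph{Recovering the Gaussian Score.}
Let $X\sim\mu_K$ and $Y=P_dX+C^{1/2}g$. Gaussian regression gives $X=TY+\zeta$, where $\zeta$ is independent of $Y$ and $T=(I+K)P_d(\Sigma+C)^{-1}$ has norm at most $3$. The density of $\rho^d*\N(0,C)$ with respect to $\mu_K^d*\N(0,C)$ is $y\mapsto\E f(Ty+\zeta)$. By \eqref{eq:lip}, its logarithm is $3\ell$-Lipschitz. Hence
\begin{equation}\label{eq:far}
\bigl|d^{-2}s_C(d^2x)+(\Sigma+C)^{-1}x\bigr|\le3\ell d^{-2}.
\end{equation}

\paragraph{The Family of Schemes.}
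A scheme is indexed by an integer $d_1$, a law $\hat\rho$ from a countable TV-dense set of absolutely continuous laws on $\R^{d_1}$, and a matrix $\hat F$ with $d_1$ columns and finitely many nonzero entries, all rational. It draws $x\sim\hat\rho$, and for $d\le d_1$ it returns $P_dx$.

For $d>d_1$, use the index $1$ for the first $d_1$ coordinates and $2$ for the rest. With independent standard Gaussian vectors $g,g'\in\R^{d-d_1}$ and $C_k=d^{-3}I\oplus t_kI$, the scheme computes
\[
\hat r=Mg+\frac2M\sum_{k=1}^Nt_k(1+t_k)\,d^{-2}\bigl[s_{C_k}\bigl(0,d^2g\bigr)\bigr]_2 .
\]
It returns $(x,\ \hat Fx+\hat r+g'/d)$, where $\hat Fx$ is truncated to $d-d_1$ coordinates.

\paragraph{Error Estimates.}
Under $\mu_K^d$, the conditional law of the second block given the first is $\N(Fx,\Sigma')$. Here $F=\Sigma_{21}\Sigma_{11}^{-1}$ is the truncation of a fixed map $F_\infty:\R^{d_1}\to\ell^2$, and $\Sigma'=\Sigma_{22}-F\Sigma_{12}$. The spectrum of $\Sigma'$ lies in $[\frac12,\frac32]$. Since $\|F\|\le1$,
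\[
\|\Sigma'-I\|_{2M}\le2\|K(I-P_{d_1})\|_{2M}.
\]
The $(2,2)$ block of $(\Sigma+0\oplus tI)^{-1}$ is $(\Sigma'+tI)^{-1}$. By \eqref{eq:far} and the resolvent identity,
\[
\E|\hat r-r(\Sigma')g|\le c_N(\ell+1)d^{-2},
\]
where $c_N$ depends only on $N$. Because of the independent noise $g'/d$, replacing $\hat r$ by $r(\Sigma')g$ changes the output law by at most $c_N(\ell+1)/d$ in TV. Removing this noise afterwards costs at most $cd^{-3/2}$.

Next replace $r(\Sigma')g$ by a sample of $\N(0,\Sigma')$ using Proposition~\ref{prop:pade}, then $\hat\rho$ by $\rho^{d_1}$, and then $\hat F$ by $F$. The resulting law is the truncation of $f_{d_1}\mu_K$, where $f_{d_1}=\E_{\mu_K}[f\mid x_1,\dots,x_{d_1}]$. For every $d$, the total error is thus at most
\[
\|f-f_{d_1}\|_{L^1(\mu_K)}+\bigl(2\|K(I-P_{d_1})\|_{2M}\bigr)^M+\frac{c_N(\ell+1)}{d_1}
+\TV(\hat\rho,\rho^{d_1})+c\,\E_{\rho^{d_1}}\min\{1,|(\hat F-F_\infty)x|\}.
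\]
As $d_1\to\infty$, the first term tends to zero by martingale convergence, and the second because $\|K\|_{2M}<\infty$. The third also vanishes. Once $d_1$ is fixed, the choice of $\hat\rho$ and $\hat F$ makes the last two terms arbitrarily small. \qed

\subsection{Proof of Theorem~\ref{thm:entropy}}

We work in $\R^d$ and omit the superscript $d$. We first bound the error of an ideal scheme that integrates the unknown linear part exactly, and then compare our scheme with it.

\paragraph{The Auxiliary Path.}
Let $Z_\tau$ be a Brownian bridge from $0$ to $X\sim\rho$ on $[0,1]$, and let $\rho_\tau=\Law(Z_\tau)$. This is the F\"ollmer process \cite{follmer,lehec}. It is Markov and solves $dZ_\tau=u_\tau(Z_\tau)d\tau+dW_\tau$, with the drift \eqref{eq:drift}. By Tweedie's formulas,
\[
u_\tau(z)=\frac{\E[X\mid Z_\tau=z]-z}{1-\tau},\qquad
\nabla u_\tau(z)=\frac{\operatorname{Cov}(X\mid Z_\tau=z)}{(1-\tau)^2}-\frac I{1-\tau}.
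\]
Conditioning on $X$ shows that $u_\tau(Z_\tau)$ is a martingale. It also shows that the transition law $P_k(z)$ from $\tau_k$ to $\tau_{k+1}$ has
\begin{equation}\label{eq:moments}
\text{mean }z+hu_{\tau_k}(z),\qquad\text{covariance }h(I+A_k),\qquad A_k=h\nabla u_{\tau_k}(z).
\end{equation}
For the target $\mu$, the drift is $u^0_\tau(z)=(I+\tau K)^{-1}(Kz+\bar x)$. The path laws for $\rho$ and $\mu$ have the same bridges, so F\"ollmer's entropy formula gives
\[
\frac12\int_{1-h}^1\E|u_\tau-u_\tau^0|^2(Z_\tau)\,d\tau=\omega_d\Bigl(\frac h{1-h}\Bigr)\le\omega_d\Bigl(\frac2n\Bigr).
\]
The same formula relative to $\mu_0$, together with the monotonicity of $\E|u_\tau(Z_\tau)|^2$, gives
\begin{equation}\label{eq:init}
\KL\bigl(\rho_{\tau_0}\,\|\,\N(0,\tau_0I)\bigr)\le\tau_0\KL(\rho\,\|\,\mu_0).
\end{equation}

\paragraph{The Freezing Defect.}
The process
\[
v_\tau=(I+\tau K)(u_\tau-u^0_\tau)(Z_\tau)=(I+K)u_\tau(Z_\tau)-K\,\E[X\mid Z_\tau]-\bar x
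\]
is a martingale, so $\varphi(\tau)=\E|v_\tau|^2$ is nondecreasing. Freezing $v_\tau$ at $\tau_k$ replaces the drift by $(I+\tau K)^{-1}(Kz+\bar x+v_{\tau_k})$, which is the F\"ollmer drift of a Gaussian measure. By \eqref{eq:moments}, the frozen transition law $Q_k^0(z)$ is Gaussian, with the same mean as $P_k(z)$ and with covariance $h(I+A_k^0)$, where $A_k^0=hK(I+\tau_kK)^{-1}$. Note that $\|A^0_k\|\le1/2$ and $\|A_k^0\|_p\le2\|K\|_p/n$.

Let $e_k=\KL(P_k\|Q_k^0)$, evaluated at $z=Z_{\tau_k}$. Girsanov's theorem, orthogonality of martingale increments, and telescoping give
\begin{equation}\label{eq:freeze}
\sum_k\E e_k\le2\sum_k\int_{\tau_k}^{\tau_{k+1}}\bigl(\varphi(\tau)-\varphi(\tau_k)\bigr)d\tau
\le2\int_{1-h}^1\varphi(\tau)\,d\tau\le9\,\omega_d(2/n).
\end{equation}

\paragraph{Replacing the Exact Linear Part.}
Let $Q_k^1$ be the Gaussian law with the moments \eqref{eq:moments}, and let $Q_k$ be the transition law of our scheme. Since $\log(dQ_k^1/dQ_k^0)$ is quadratic,
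\[
e_k=\KL(P_k\|Q_k^1)+\KL(Q_k^1\|Q_k^0).
\]
Hence $\Hel^2(P_k,Q_k^1)\le e_k$. The Gaussian entropy formula also gives $\min\{1,\|A_k-A_k^0\|_2^2\}\le c\,e_k$.

The laws $Q_k^1$ and $Q_k$ have equal means and commuting covariances. For $|x|\le1/2$ we have $|T_q(x)-\sqrt{1+x}|\le|x|^{q+1}$, so an eigenvalue $x$ of $A_k$ contributes at most $2|x|^p$ to $\Hel^2(Q_k^1,Q_k)$. A larger eigenvalue contributes at most $1\le(2|x|)^p$. Therefore
\[
\Hel^2(Q_k^1,Q_k)\le\min\{1,(2\|A_k\|_p)^p\}\le(4\|A_k^0\|_p)^p+\min\{1,16\|A_k-A_k^0\|_2^2\}.
\]
Count the initialization as an additional step, and let $S$ be the sum over all steps of $\E\Hel^2(P_k,Q_k)$ along $Z$. By the triangle inequality, \eqref{eq:init}, and \eqref{eq:freeze}, $S$ is at most a constant times the bracket in the theorem.

\paragraph{Path-Space Estimate and Conclusion.}
We use a version of the subadditivity of the Hellinger distance \cite{jayram}, with a short proof. Let $\zeta_k^2$ be the density of the absolutely continuous part of $Q_k$ with respect to $P_k$, evaluated along $Z$. Given the past, $\zeta_k-1$ has mean $-\Hel^2(P_k,Q_k)$ and second moment at most $2\Hel^2(P_k,Q_k)$. Let $\Pi$ be the product of all the $\zeta_k$. Let $\Pi'$ be the running product, stopped when its distance from $1$ first reaches $1$. Before that time the product is at most $2$, so the Doob decomposition gives $\E|\Pi'-1|\le2S+2\sqrt{2S}$. Hence
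\[
\TV\bigl(\rho,\Law(Y_n)\bigr)\le\E(1-\Pi^2)_+\le2\,\E|\Pi'-1|\le4S+4\sqrt{2S}.
\]
Since $\TV\le1$, this yields $\TV^2\le cS$, as claimed.

It remains to prove the assertions on $\omega_d$. For fixed $d$, lower semicontinuity of relative entropy gives $\omega_d(t)\to0$. For $d\ge d_1$, data processing gives
\[
\omega_d(t)\le\KL(\rho\|\mu)-\KL(\rho^{d_1}\|\mu^{d_1})+\omega_{d_1}(t),
\]
where $\rho$ and $\mu$ again denote the infinite-dimensional laws. The difference on the right tends to zero as $d_1\to\infty$, so the convergence is uniform in $d$.

Finally, by de Bruijn's identity, $2\omega_d'(t)$ is the Fisher information of $\rho^d*\N(0,tI)$ relative to $\mu^d*\N(0,tI)$. The ratio of these two densities is $y\mapsto\E f(Ty+\zeta)$, where $f=d\rho^d/d\mu^d$, $T=\Sigma(\Sigma+tI)^{-1}$, and $\Sigma$ is the covariance of $\mu^d$. As $\|T\|\le1$, the Cauchy--Schwarz inequality bounds this Fisher information by $\mathcal I_d$. \qed

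\subsection{Proof of Corollary~\ref{cor:order}}

For the upper bound, let $p'=2q+2$ be the least even integer that is at least $\min\{p,\log d\}$. Then $\|K\|_{p'}\le e/2$. For $n\ge11$, the second term in Theorem~\ref{thm:entropy} is at most $121/n$, and the first is at most $\mathcal I/n$. The Gaussian logarithmic Sobolev inequality gives $\KL(\rho^d\|\mu_K^d)\le\mathcal I$. The entropy inequality then gives $\E_{\rho^d}|x|^2\le c(d+\mathcal I)$, and hence $\KL(\rho^d\|\mu_0^d)\le c(d+\mathcal I)$. With $\tau_0=1/(nd)$, it suffices to take $n$ of order $(1+\mathcal I)/\varepsilon^2$. The scheme makes $np'/2$ evaluations.

For the lower bound, take $\eta=d^{-1/p}/6$. The class contains every $\mu_K^d$ with $\|K\|\le3\eta$. For $d\ge d_0$, Proposition~\ref{prop:finite} gives
\[
(1-\varepsilon)\sqrt d\le c^{N_*+1}\,d^{(2N_*+1)/p}.
\]
Taking logarithms shows that $1+N_*$ is at least a constant multiple of $\min\{p,\log d\}$ once $d$ is large in terms of $\varepsilon$. The remaining values of $d$ only affect the constant. \qed

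\end{document}
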